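\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\fa}{\mathbf{f}_a}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}_3}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bcrit}{\beta_{\mathrm{crit}}}
\newcommand{\usat}{u_{\mathrm{sat}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the stability and thrust guarantees for backstepping station-keeping with saturation}
\author{Claude}
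\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, elementary proof of the guarantees that Nunes, Br\'as, and Batista obtained for a backstepping station-keeping law. As in their analysis, the model has point-mass bodies, exact state knowledge, and a collision-free target. Almost global uniform exponential stability is shown for the base law and, with scalar gains, for each prescribed attenuation of its linear term that stays uniformly above their critical factor. Under their conditions on the initial deviation and the saturation threshold, exponential decay and the thrust limit hold together over the mission interval. The argument consists of one energy identity, one integral of the gravity gradient, and a volume count. It recovers the original constants, repairs a step in the original rate estimate, and extends to matrix gains that pass a single eigenvalue test.
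\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Libration point orbits are attractive locations for cislunar missions, but most of them are unstable and require regular correction. Electric propulsion supplies this correction with little propellant, at the price of a low thrust ceiling. A convergence guarantee is therefore useful only if it survives saturation, and it is easier to check and adapt if its proof is short.

Feedback station-keeping goes back to the linear designs of \cite{farquhar,breakwell}, and later impulsive and continuous methods are surveyed in \cite{survey}. Backstepping has been applied to low-fidelity models \cite{nunes25} and to an ephemeris model \cite{qi}. In control theory, integrator chains with bounded input are known to be globally stabilizable \cite{teel}, and saturated linear feedback suffices for the double integrator \cite{tyan}, also when the saturation is radial \cite[Section~3.1]{chitour}. Those results concern a fixed saturation function. In station-keeping, part of the thrust must cancel a singular, state-dependent gravitational term, so the share left for feedback varies along the motion.

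Nunes, Br\'as, and Batista \cite{nbb} handle this difficulty by multiplying the linear part of a backstepping law by a time-varying \emph{relief factor}. They state almost global uniform exponential stability (UES) for the base law and, with scalar gains, for relief factors uniformly above a critical value \cite[Propositions~3.1 and~3.2]{nbb}.\footnote{Statement and equation numbers refer to the arXiv version of \cite{nbb}.} Their main result \cite[Proposition~3.3]{nbb} gives explicit conditions on the initial deviation and the threshold under which exponential decay and the thrust limit hold together on a finite interval. We know of no other proof. Theirs uses two Lyapunov analyses, Sylvester's criterion, explicit roots with a case distinction, and an invariant ellipsoid. Three appendices treat collisions, the location of the roots, and the gravitational term.

The present paper proves all three propositions and their two corollaries, under the same hypotheses, by a shorter route. The savings have three sources.
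\begin{enumerate}
\item[(i)] We stay in the backstepping coordinates, where the base law dissipates energy without cross terms. Two substitutions then show that the smallest relief factor is the worst one, so one estimate covers both laws. It also keeps small deviations clear of the bodies, since the position error is one of the coordinates.
\item[(ii)] A completed square and the signs of a concave polynomial at $0$ and $1$ settle the critical factor. No root is computed.
\item[(iii)] A one-line integral of the gravity gradient replaces the appendix on the gravitational term and gives a smaller bound.
\end{enumerate}
Item (i) also replaces an intermediate inequality of \cite{nbb} that fails for some gains. Only linear algebra, calculus, and basic existence theory for differential equations are used.

The control law, the quadratic energy, the idea of bounding gravity within a shrinking neighborhood of the target, and the dimension count for collisions are taken from \cite{nbb}. The cancellation of cross terms in backstepping coordinates is classical \cite{kkk}; see \cite{zamani} for its relation to contraction. Testing an affine family at its endpoints is the usual device for polytopic inclusions and saturated feedback \cite{boyd,tarbouriech}, and our decay rate is, up to sign, a logarithmic norm \cite{soderlind}. What we add is the observation in (i) and the resulting assembly of these tools.

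Section~\ref{sec:dyn} introduces the model and bounds the gravitational term. Section~\ref{sec:con} completes the proof. Section~\ref{sec:res} compares constants in one example, and Section~\ref{sec:conc} concludes. The two appendices are complements on which the proof does not depend.

\section{Dynamics}
\label{sec:dyn}

\subsection{Ephemeris Model}

Consider $P$ point masses with gravitational parameters $\mu_j>0$ and a target trajectory that moves freely under their attraction. Let $\bw_j(t)$ be the position of body $j$ relative to the target. As in \cite{nbb}, each $\bw_j$ is continuously differentiable and $d_j(t):=\norm{\bw_j(t)}>0$ for $t\geq0$. Norms are Euclidean, or induced by the Euclidean norm, unless marked otherwise.

The position and velocity deviations $\bz=(\bz_1,\bz_2)\in\mathbb{R}^6$, with $\bz(0)=\bz_0$, obey
\begin{equation}
\label{eq:dyn}
\dot\bz_1=\bz_2,\qquad \dot\bz_2=\fa(t,\bz_1)+\bu,
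\end{equation}
where $\bu$ is the control acceleration and
\begin{equation*}
\fa(t,\bz_1)=\sum_{j=1}^P\mu_j\big[\bg(\bw_j(t)-\bz_1)-\bg(\bw_j(t))\big],
\qquad \bg(\bw)=\frac{\bw}{\norm{\bw}^3}.
\end{equation*}
These equations are defined except at a \emph{collision}, $\bz_1=\bw_j(t)$. Solutions are locally absolutely continuous and satisfy the equations almost everywhere. For a mission interval $[0,t_s]$, we write
\begin{equation*}
r=\min\{d_j(t):1\leq j\leq P,\ 0\leq t\leq t_s\}>0 .
\end{equation*}

\subsection{Acceleration Error Bound}

The Jacobian of $\bg$ is $(\bI-3\mathbf{n}\mathbf{n}^T)/\norm{\bw}^3$, with $\mathbf{n}=\bw/\norm{\bw}$, and has norm $2/\norm{\bw}^3$. If $\norm{\bz_1}\leq\delta<r$ and $t\in[0,t_s]$, integration along the segment from $\bw_j$ to $\bw_j-\bz_1$ therefore gives
\begin{equation}
\label{eq:gravity}
\norm{\fa}\leq\sum_{j=1}^P\mu_j\int_0^\delta\frac{2\,ds}{(d_j-s)^3}
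=\sum_{j=1}^P\mu_j\left[\frac{1}{(d_j-\delta)^2}-\frac{1}{d_j^2}\right]=:G(t,\delta).
\end{equation}
The function $G$ is increasing in $\delta$.

\section{Controller Analysis}
\label{sec:con}

Let $\bK_1$ and $\bK_2$ be constant, symmetric, positive definite $3\times3$ matrices. The control law of \cite{nbb} is
\begin{equation}
\label{eq:law}
\bu=-\beta(t)\bK\bz-\fa(t,\bz_1),\qquad
\bK=\begin{bmatrix}\bI+\bK_2\bK_1&\ \bK_1+\bK_2\end{bmatrix}.
\end{equation}
Fix $\bmin\in(0,1]$, and call the relief factor $\beta(\cdot)$ \emph{admissible} if it is measurable with values in $[\bmin,1]$. The base law is the case $\bmin=1$. We treat stability first and the thrust limit second.

\subsection{Base and Relieved Control Laws}

Until a collision occurs, the closed loop coincides with the linear system
\begin{equation}
\label{eq:linear}
\dot\bz_1=\bz_2,\qquad\dot\bz_2=-\beta(t)\bK\bz,
\end{equation}
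whose solutions are unique and exist for all $t\geq0$. Introduce the backstepping coordinates and their condition number,
\begin{equation*}
\bxi=(\bx,\by)=\bT\bz:=(\bz_1,\ \bz_2+\bK_1\bz_1),\qquad
\rho=\norm{\bT}\,\norm{\bT^{-1}}.
\end{equation*}
Since $\bK\bz=\bx+\bK_1\bz_2+\bK_2\by=(\bI-\bK_1^2)\bx+(\bK_1+\bK_2)\by$, Eq.~\eqref{eq:linear} becomes
\begin{equation*}
\dot\bx=\by-\bK_1\bx,\qquad \dot\by=-\bx-\bK_2\by+(1-\beta)\bK\bz .
\end{equation*}
This yields the energy identity $\frac12\frac{d}{dt}\norm{\bxi}^2=-q_{\beta(t)}(\bxi)$, where
\begin{equation}
\label{eq:q}
q_\beta(\bxi)=\bx^T\bK_1\bx+\by^T\bK_2\by
-(1-\beta)\,\by^T\big[(\bI-\bK_1^2)\bx+(\bK_1+\bK_2)\by\big].
\end{equation}
The decay rate will be the smallest eigenvalue of this quadratic form at $\bmin$,
\begin{equation*}
\kappa=\min_{\norm{\bxi}=1}q_{\bmin}(\bxi).
\end{equation*}

\begin{proposition}
\label{prop:decay}
Suppose that $\kappa>0$, and let $\beta(\cdot)$ be admissible. Every solution of Eqs.~\eqref{eq:dyn} and \eqref{eq:law} satisfies, for $0\leq s\leq t$ in its interval of existence,
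\begin{equation}
\label{eq:decay}
\norm{\bxi(t)}\leq e^{-\kappa(t-s)}\norm{\bxi(s)},\qquad
\norm{\bz(t)}\leq\rho\,e^{-\kappa(t-s)}\norm{\bz(s)}.
\end{equation}
The solution exists on $[0,t_s]$ whenever $\norm{\bT\bz_0}<r$. It exists on $[0,\infty)$ for all $\bz_0$ outside a set of measure zero, which may depend on $\beta(\cdot)$. In particular, the origin is almost globally uniformly exponentially stable.
\end{proposition}

\begin{proof}
In the inequality $q_{\bmin}(\bxi)\geq\kappa\norm{\bxi}^2$, set first $\by=\mathbf{0}$ and then $\bx=\mathbf{0}$. As $\bK_1+\bK_2$ is positive definite, Eq.~\eqref{eq:q} gives
\begin{equation*}
\bx^T\bK_1\bx\geq\kappa\norm{\bx}^2,\qquad \by^T\bK_2\by\geq\kappa\norm{\by}^2 .
\end{equation*}
Their sum is $q_1(\bxi)\geq\kappa\norm{\bxi}^2$. Because $q_\beta$ is affine in $\beta$, the same bound holds for all $\beta\in[\bmin,1]$. Hence $e^{2\kappa t}\norm{\bxi(t)}^2$ is nonincreasing along Eq.~\eqref{eq:linear}, which proves Eq.~\eqref{eq:decay}. If $\norm{\bT\bz_0}<r$, then $\norm{\bz_1(t)}\leq\norm{\bxi(t)}<r$, so no collision occurs on $[0,t_s]$.

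Let $\boldsymbol{\Phi}(t)$ be the transition matrix of Eq.~\eqref{eq:linear} from $0$ to $t$. The initial states that hit body $j$ form the image of
\begin{equation*}
[0,\infty)\times\mathbb{R}^3\to\mathbb{R}^6,\qquad
(t,\mathbf{v})\mapsto\boldsymbol{\Phi}(t)^{-1}(\bw_j(t),\mathbf{v}).
\end{equation*}
This map is locally Lipschitz, since Eq.~\eqref{eq:linear} has bounded coefficients. Cut a unit cube of its domain into $n^4$ equal cubes. Their images lie in balls of radius $O(1/n)$, whose total volume is $O(n^{4-6})\to0$. A countable union over unit cubes and bodies finishes the proof.
\end{proof}

It remains to check that $\kappa>0$ in the cases considered in \cite{nbb}. For scalar gains $\bK_i=k_i\bI$, with $k_1,k_2>0$, the critical factor $\bcrit$ is defined there as the smallest root of
\begin{equation*}
p(\beta)=4k_1\big[k_2-(1-\beta)(k_1+k_2)\big]-(1-\beta)^2(1-k_1^2)^2,
\end{equation*}
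which appears in expanded form in \cite[Eq.~(15)]{nbb}. The Lyapunov matrix used there is $\bX=\bT^T\bT$, so that $\lambda_{\max}(\bX)=\norm{\bT}^2$ and $\lambda_{\min}(\bX)=\norm{\bT^{-1}}^{-2}$. Note that $\norm{\bT^{-1}}\geq1$, because $\bT$ fixes every vector $(\mathbf{0},\bz_2)$. The next statement comprises Propositions~3.1 and~3.2 and Corollaries~3.1 and~3.2 of \cite{nbb}.

\begin{corollary}[of Proposition~\ref{prop:decay}]
\label{cor:stability}
Suppose that either (a) $\bmin=1$, or (b) the gains are scalar and $\bmin\in(\bcrit,1]$. Then $\kappa>0$, so almost global UES holds for each admissible $\beta(\cdot)$. Moreover, every solution with $\bz_0^T\bX\bz_0<\lambda_{\min}(\bX)r^2$ exists and satisfies Eq.~\eqref{eq:decay} on $[0,t_s]$.
\end{corollary}

\begin{proof}
In case (a), $q_1=\bx^T\bK_1\bx+\by^T\bK_2\by$ is positive definite. In case (b), completing the square in Eq.~\eqref{eq:q} gives
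\begin{equation*}
4k_1q_\beta(\bxi)=\norm{2k_1\bx-(1-\beta)(1-k_1^2)\by}^2+p(\beta)\norm{\by}^2 .
\end{equation*}
The polynomial $p$ is concave, with $p(0)=-(1+k_1^2)^2<0$ and $p(1)=4k_1k_2>0$. Its smallest root thus lies in $(0,1)$, and $p>0$ on $(\bcrit,1]$. So $q_{\bmin}$ is positive definite. Finally, the condition on $\bz_0$ implies $\norm{\bT\bz_0}<r$, as $\lambda_{\min}(\bX)\leq1$.
\end{proof}

\subsection{Control Law under a Thrust Limit}

We now require $\norm{\bu}\leq\usat$. Both terms of Eq.~\eqref{eq:law} are controlled by $\norm{\bxi(t)}$, which by Eq.~\eqref{eq:decay} never exceeds
\begin{equation*}
\delta(t)=\norm{\bT\bz_0}\,e^{-\kappa t}.
\end{equation*}

\begin{proposition}
\label{prop:saturation}
Suppose that $\kappa>0$, $\norm{\bT\bz_0}<r$, and
\begin{equation}
\label{eq:budget}
\usat\geq\bmin\norm{\bK\bT^{-1}}\,\delta(t)+G(t,\delta(t))\qquad\text{for all }t\in[0,t_s].
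\end{equation}
Let $\beta(\cdot)$ be admissible and exceed $\bmin$ only at instants when the resulting command has norm at most $\usat$; the constant $\beta\equiv\bmin$ is one such choice. Then, throughout $[0,t_s]$, the solution is collision-free, satisfies Eq.~\eqref{eq:decay}, and has $\norm{\bu(t)}\leq\usat$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:decay} gives the first two claims and $\norm{\bz_1}\leq\norm{\bxi}\leq\delta(t)<r$. By Eq.~\eqref{eq:gravity}, at every $t\in[0,t_s]$,
\begin{equation}
\label{eq:feasible}
\norm{\bmin\bK\bz+\fa}\leq\bmin\norm{\bK\bT^{-1}}\,\delta(t)+G(t,\delta(t))\leq\usat .
\end{equation}
This covers the instants with $\beta(t)=\bmin$, and the others are covered by the choice of $\beta$.
\end{proof}

Equation~\eqref{eq:feasible} holds whatever admissible values were used earlier, so the controller can always fall back on $\bmin$. In particular, it may use the largest feasible factor at each instant, as is done in \cite{nbb}; see \ref{ap:feedback}.

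The main result of \cite{nbb} follows by comparing constants. Let $\bU(\beta)$ be the symmetric matrix with $q_\beta(\bT\bz)=\frac12\bz^T\bU(\beta)\bz$. The rate, radius, and acceleration bound used there are
\begin{equation*}
\theta=\frac{\lambda_{\min}(\bU(\bmin))}{2\lambda_{\max}(\bX)},\qquad
D(t)=\rho\norm{\bz_0}e^{-\theta t},\qquad
\phi=\max_{t\in[0,t_s]}\sum_{j=1}^P\mu_j\psi_j(t),
\end{equation*}
where, with $\norm{\cdot}_1$ the $\ell_1$ norm,
\begin{equation*}
\psi_j=\norm{\bw_j}_1\left[\frac{1}{(d_j-D)^3}-\frac{1}{d_j^3}\right]+\frac{\sqrt3\,D}{(d_j-D)^3}.
\end{equation*}

\begin{corollary}[of Proposition~\ref{prop:saturation}; Proposition~3.3 of \cite{nbb}]
\label{cor:main}
Let the gains be scalar, $\bmin\in(\bcrit,1]$, $\rho\norm{\bz_0}<r$, and
\begin{equation}
\label{eq:original}
\usat\geq\bmin\norm{\bK}\,\rho\norm{\bz_0}+\phi .
\end{equation}
Then the hypotheses of Proposition~\ref{prop:saturation} hold. For every relief factor described there, and all $t\in[0,t_s]$,
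\begin{equation*}
\norm{\bz(t)}\leq\rho\norm{\bz_0}e^{-\theta t}\quad\text{with }\theta>0,
\qquad\text{and}\qquad\norm{\bu(t)}\leq\usat .
\end{equation*}
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:stability}, $q_{\bmin}$ is positive definite, so $\theta>0$. From $q_{\bmin}(\bT\bz)\geq\theta\norm{\bT}^2\norm{\bz}^2\geq\theta\norm{\bT\bz}^2$ we get $\kappa\geq\theta$. Therefore
\begin{equation*}
\delta\leq\norm{\bT^{-1}}\,\delta\leq D\leq\rho\norm{\bz_0}<r .
\end{equation*}
This gives $\norm{\bT\bz_0}<r$ and $\norm{\bK\bT^{-1}}\,\delta\leq\norm{\bK}\,\rho\norm{\bz_0}$. Since $\norm{\bw_j}_1\geq d_j$,
\begin{equation*}
\psi_j\geq\frac{d_j}{(d_j-D)^3}-\frac1{d_j^2}\geq\frac{1}{(d_j-D)^2}-\frac1{d_j^2},
\end{equation*}
so $G(t,\delta)\leq G(t,D)\leq\phi$. Thus Eq.~\eqref{eq:original} implies Eq.~\eqref{eq:budget}.
\end{proof}

\section{Numerical Comparison}
\label{sec:res}

The controller is the one simulated in \cite{nbb}, so we compare only the guaranteed constants. Take the gains $k_1=k_2=1/2$ used in most of those simulations, with $\bmin=1$. Then $\norm{\bT}=\norm{\bT^{-1}}=(1+\sqrt{17})/4$, $\norm{\bK}=\sqrt{41}/4$, $\norm{\bK\bT^{-1}}=5/4$, and $\lambda_{\min}(\bU(1))=(9-\sqrt{17})/8$. Table~\ref{tab:constants} lists the resulting values, using $\norm{\bT\bz_0}\leq\norm{\bT}\norm{\bz_0}$. The closed-loop poles are $-\frac12\pm i$, so the rate $\kappa=1/2$ is exact in this example.

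\begin{table}[htbp]
\centering
\caption{Guaranteed constants for $k_1=k_2=1/2$ and $\bmin=1$. The last three rows refer to $t=0$, and the last row is to first order in $\norm{\bz_0}$.}
\label{tab:constants}
\begin{tabular}{llll}
\hline
Quantity & In units of & Ref.~\cite{nbb} & This paper\\
\hline
Decay rate & -- & $0.186$ & $0.500$\\
Position radius & $\norm{\bz_0}$ & $1.640$ & $1.281$\\
Linear term & $\norm{\bz_0}$ & $2.626$ & $1.601$\\
Gravity of body $j$ & $\mu_j\norm{\bz_0}/d_j^3$ & at least $7.76$ & $2.562$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conc}

Under their original hypotheses, the guarantees of \cite{nbb} follow from the decay of a single Euclidean norm in the backstepping coordinates. This norm bounds the deviation, the linear command, and, through the gravity gradient, the acceleration error. The argument needs only $\kappa>0$, so it applies to any symmetric positive definite gains with that property, and its thrust condition is implied by the original one.

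The thrust condition is sufficient, and we do not claim that it is necessary. As in \cite{nbb}, it concerns a finite interval and sufficiently small initial deviations. Navigation errors and unmodeled forces lie outside the guarantees. They would enter the energy identity as forcing terms, which is a natural direction for further work.

\appendix

\section{The Largest Feasible Relief Factor}
\label{ap:feedback}

We check that choosing the largest feasible factor produces solutions on $[0,t_s]$ when $\kappa>0$, $\norm{\bT\bz_0}<r$, and Eq.~\eqref{eq:budget} holds. Put $\bs=\bK\bz$. If $\bs=\mathbf{0}$, let $\beta=1$. Otherwise, let $\beta$ be the point of $[\bmin,1]$ nearest to
\begin{equation*}
\beta_+=\frac{-\fa^T\bs+\sqrt{\max\{0,\ (\fa^T\bs)^2+\norm{\bs}^2(\usat^2-\norm{\fa}^2)\}}}{\norm{\bs}^2}.
\end{equation*}
Away from collisions, $\beta$ is bounded, and it is continuous where $\bs\neq\mathbf{0}$. Hence $\beta\bs$ is continuous in $(t,\bz)$, and Peano's theorem provides a local solution. Along any solution, $\beta$ is an admissible function of time. Equation~\eqref{eq:decay} then confines the solution to the compact, collision-free set $\norm{\bxi}\leq\norm{\bT\bz_0}$, so it extends to $[0,t_s]$.

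By Eq.~\eqref{eq:feasible}, the set $\{b\in\mathbb{R}:\norm{b\bs+\fa}\leq\usat\}$ contains $\bmin$ at every instant. It is all of $\mathbb{R}$ if $\bs=\mathbf{0}$, and otherwise a closed interval with right endpoint $\beta_+$. The rule therefore selects its largest element in $[\bmin,1]$, and Proposition~\ref{prop:saturation} applies.

\section{Addendum on the Convergence Rate}
\label{ap:rate}

In \cite{nbb}, the rate $\theta$ is derived from Eq.~(17) of that paper, which amounts to
\begin{equation*}
\lambda_{\min}(\bU(\beta))\geq\lambda_{\min}(\bU(\bmin))\qquad\text{for }\beta\in[\bmin,1].
\end{equation*}
This inequality can fail. For $k_1=1/2$ and $k_2=2$,
\begin{equation*}
\bU(\beta)=\begin{bmatrix}2\beta\,\bI&\frac14(13\beta-5)\bI\\[2pt] \frac14(13\beta-5)\bI&(5\beta-1)\bI\end{bmatrix}.
\end{equation*}
The value $\bmin=5/13$ exceeds $\bcrit$, since $p(5/13)=120/169>0$. Yet
\begin{equation*}
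\lambda_{\min}(\bU(1))=3-\sqrt5<\tfrac{10}{13}=\lambda_{\min}(\bU(\bmin)).
\end{equation*}
The proof of Proposition~\ref{prop:decay} shows that the corresponding inequality always holds in the coordinates $\bxi$. Since $\kappa\geq\theta$, the rate and the propositions stated in \cite{nbb} remain valid.

\end{document}
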